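# Corners and Multiple Minima in Weakly Constrained 4DVar: Rigidity and Long Windows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weakly constrained four-dimensional variational data assimilation is known to have a unique solution for almost every initial condition. It is asked here which models allow no exception, and what happens for the other models on long assimilation windows. The cost is quadratic throughout. For a surjective $C^1$ model $f$ and a $C^1$ observation function $h$, the solution is shown to be unique for all initial conditions and all data if and only if $h\circ f^j$ is affine for every $j$ below the window length. Long windows are studied for Lipschitz, sublinear perturbations of an invertible and observable linear system, with a generic model error weight and stationary ergodic observations whose noise has a positive density. Any nonlinearity then almost surely produces initial conditions with several minimizers on all sufficiently long windows. If the nonlinearity vanishes at infinity, or is $C^2$ and the state has dimension at most two, then there are also exponentially many local minima for every initial condition. This holds however weak the nonlinearity and however small the noise.

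**Key words.** data assimilation, optimal control, value function, local minima, controllability

**AMS subject classifications.** 37N35, 49K40, 86A22, 93C55

## 1. Introduction

The purpose of data assimilation is to recover the trajectory of a dynamical system from incomplete and noisy measurements. The weakly constrained variational method (WC-4DVar) does this by minimizing a cost that penalizes both departures from the model and departures from the data. The minimization is normally carried out by a descent method, so it matters whether the cost has more than one minimum. The question becomes more pressing as assimilation windows are made longer [7].

Bröcker [3] showed that, for models with nonsingular derivative, the minimizer is unique precisely when the value function is differentiable at the initial condition, and that this is so almost everywhere. He gave examples in which the value function has corners, noted that linear models have none, and suggested that only strong structural assumptions could exclude them. His method leaves open whether the necessary conditions have further solutions. We ask what these structural assumptions are, and how many further solutions appear when they fail.

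The closest earlier results concern tracking problems in optimal control. Pighin [12] showed that a quadratic tracking cost is convex for all targets only if the control-to-state map is affine, and constructed targets with two minimizers for semilinear elliptic equations. Christof and Hafemeyer [4] deduced from the convexity of Chebyshev sets that every nonaffine control-to-state map leads to nonuniqueness, provided the desired control may be varied along with the target. They point out that this can fail if the desired control is fixed at zero, as it is in data assimilation. For the strongly constrained problem, secondary minima on long windows are discussed in [13], and Cox [5] proves uniqueness results and constructs data with a critical point of large Morse index. The rigorous counterexamples in these papers use specially chosen data. We know of no earlier lower bound that grows with the window length for the number of local minima of WC-4DVar with typical data.

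To state the problem, let $E=\mathbb R^d$, let $f:E\to E$ and $h:E\to\mathbb R^p$ be continuously differentiable, and let $B$ and $G$ be symmetric positive definite matrices.

**Problem 1 (WC-4DVar).** *Given $\xi\in E$ and observations $\mathbf y=(y_1,\dots,y_n)$, minimize over $\mathbf x=(x_1,\dots,x_n)\in E^n$ the function*

$$A(\mathbf x)=\sum_{k=1}^n e_k,\qquad e_k=\tfrac12u_k^TBu_k+\tfrac12\big(h(x_k)-y_k\big)^TG\big(h(x_k)-y_k\big),\tag{1}$$

*where $u_k=x_k-f(x_{k-1})$ and $x_0=\xi$.*

The sublevel sets of $A$ are compact, so minimizers exist. Their cost is the value function $V(\xi)$. We call a critical point of $A$ an *extremal*; these are the solutions of the necessary conditions in [3]. We call $\xi$ a *corner* if it has more than one minimizer. If $Df$ is everywhere nonsingular, the corners are exactly the points where $V$ is not differentiable [3, Theorems 3.3 and 3.4]. In the proofs we take $B$ and $G$ to be identity matrices unless stated otherwise, which a linear change of coordinates allows.

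In section 2 we assume that $f$ is surjective. We show that a single nonminimizing extremal forces a corner (Proposition 2.2), and we determine all models that never have corners (Theorem 2.3). Section 3 treats asymptotically linear models, under a nonresonance condition, with noisy stationary observations. Every nonlinear model in this class almost surely has corners on all long windows (Theorem 3.2). Under a further mild condition on the nonlinearity, it has exponentially many local minima for every initial condition (Theorem 3.3). That condition is automatic for $C^2$ models with $d\le2$ and for nonlinearities that vanish at infinity, which gives an exact dichotomy (Corollary 3.5). Section 4 contains examples, and shows that for a bounded smooth nonlinearity of size $\varepsilon$ and Gaussian noise the effect is exponentially small in $\varepsilon^{-2}$. Section 5 deals with background error.

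## 2. Models without corners

We use two hypotheses in this section. The second is needed only for statements about typical data.

**Hypothesis 1.** *The map $f$ is surjective.*

**Hypothesis 2.** *The observations are $y_k=\hat y_k+r_k$, $k\in\mathbb Z$. The signal $(\hat y_k)$ is stationary and ergodic. The errors $(r_k)$ are independent of the signal, independent and identically distributed, and have an everywhere positive density. Both $\hat y_0$ and $r_0$ have finite second moments.*

Under Hypothesis 2 the process $(y_k)$ is stationary and ergodic, and every nonempty open set of finite data strings has positive probability. The signal need not come from the model, and the covariance of $r_k$ need not be related to $G$.

An *optimal tail* from a state $x_k$ is a choice of $x_{k+1},\dots,x_n$ that minimizes $\sum_{i>k}e_i$. For $k=1,\dots,n$ put

$$W_k(x)=\tfrac12|h(x)-y_k|^2+\min\Big\{\sum_{i>k}e_i:\ x_k=x\Big\},\qquad g_k(x)=\tfrac12|x|^2+W_k(x).$$

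The function $W_k$ is continuous and nonnegative. An optimal tail from $x_{k-1}$ consists of a minimizer $x_k$ of $g_k(x)-f(x_{k-1})^Tx$, followed by an optimal tail from $x_k$.

The next lemma is the classical fact behind the Bunt–Motzkin theorem on Chebyshev sets (see the survey [8]). We include a proof.

**Lemma 2.1.** *Let $W\ge0$ be continuous and $g(x)=\frac12|x|^2+W(x)$. Suppose that $g(x)-z^Tx$ has exactly one minimizer $X(z)$ for each $z\in E$. Then $X$ is surjective and $g$ is convex.*

*Proof.* The map $X$ is locally bounded, so uniqueness makes it continuous. Fix $a\in E$ and let $\Phi(z)=\min_x[g(x)-z^T(x-a)]$. This function is continuous and satisfies $\Phi(z)\le\max_{|x-a|\le1}g(x)-|z|$. It therefore has a maximum at some $z$. For $e\in E$ and $t>0$,

$$\Phi(z)\ge\Phi(z+te)\ge\Phi(z)-te^T\big(X(z+te)-a\big).$$

Dividing by $t$ and letting $t\to0$ gives $e^T(X(z)-a)\ge0$ for all $e$, so $X(z)=a$. In particular $g$ has a supporting affine function at every $a$, and is convex. ∎

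The following result resembles the fact that all geodesics from a point with empty cut locus are minimizing.

**Proposition 2.2.** *Assume Hypothesis 1 and fix $n$ and $\mathbf y$. If there is no corner, then $g_1,\dots,g_n$ are convex, and there is exactly one extremal for every $\xi$.*

*Proof.* Suppose the optimal tail from every state at time $k-1$ is unique. This is true for $k=1$ by assumption. As $f$ is surjective, Lemma 2.1 applies to $W_k$. Hence $g_k$ is convex, and every $a\in E$ is the first state of an optimal tail from some state at time $k-1$. Two optimal tails from $a$ would give two from that state. So optimal tails from time $k$ are unique as well, and we can continue by induction.

Now let $\mathbf x$ be an extremal, that is,

$$u_k=Df(x_k)^Tu_{k+1}-Dh(x_k)^T\big(h(x_k)-y_k\big),\quad k=1,\dots,n,\qquad u_{n+1}=0.\tag{2}$$

Suppose that $(x_{k+1},\dots,x_n)$ is the optimal tail from $x_k$, which is trivially so for $k=n$. By the first paragraph, $(x_k,\dots,x_n)$ is the optimal tail from some state $x'$ at time $k-1$. It therefore satisfies the $k$th equation in (2) with $x_k-f(x')$ on the left. Hence $f(x')=f(x_{k-1})$, and $(x_k,\dots,x_n)$ is also the optimal tail from $x_{k-1}$. Descending to $k=1$ shows that $\mathbf x$ is the minimizer. ∎

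By a *second difference* of a function $g$ we mean $g(a+\zeta)+g(a-\zeta)-2g(a)$. A continuous function is affine if and only if all its second differences vanish. We write $f^j$ for the $j$th iterate of $f$.

**Theorem 2.3.** *Assume Hypothesis 1 and fix $n$. The following are equivalent.*

(a) *For every $\xi$ and $\mathbf y$ there is exactly one minimizer.*

(b) *For every $\xi$ and $\mathbf y$ there is exactly one extremal.*

(c) *The maps $h,\ h\circ f,\ \dots,\ h\circ f^{n-1}$ are affine.*

*Moreover, suppose that $m$ is the smallest index for which $h\circ f^m$ is not affine. Then there is an open half-space $\mathcal U\subset(\mathbb R^p)^{m+1}$, independent of $n$, such that a corner exists whenever $n>m$ and $(y_{n-m},\dots,y_n)\in\mathcal U$.*

*Proof.* Suppose that $h\circ f^j$ is affine, with linear part $H_j$, for all $j<m$. Then $h\circ f^j(f(x)+u)=h\circ f^{j+1}(x)+H_ju$ for these $j$. Repeated use of this identity gives

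$$h(x_{k+j})=h\circ f^j(x_k)+\sum_{i=1}^jH_{j-i}u_{k+i},\qquad 0\le j\le m.\tag{3}$$

If (c) holds, we may take $m=n$ and $k=0$. Then $A$ is a strictly convex quadratic function of $\mathbf u=(u_1,\dots,u_n)$. Since $\mathbf x\mapsto\mathbf u$ is a diffeomorphism, (b) follows. Clearly (b) implies (a).

It remains to prove the last statement, which also shows that (a) implies (c). Put $k=n-m$, $\eta=(y_k,\dots,y_n)$ and $\Theta=(h,h\circ f,\dots,h\circ f^m)$. By (3) there is a constant matrix $T$ such that

$$W_k(x)=\min_u\Big[\tfrac12|u|^2+\tfrac12|\Theta(x)+Tu-\eta|^2\Big]=\tfrac12\big(\Theta(x)-\eta\big)^TS\big(\Theta(x)-\eta\big),\tag{4}$$

where $S=(I+TT^T)^{-1}$. The map $\Theta$ has a nonzero second difference $\Gamma$. The corresponding second difference of $g_k$ equals $C-\eta^TS\Gamma$, with $C$ independent of $\eta$ and $n$. On the half-space where this is negative, $g_k$ is not convex, and Proposition 2.2 provides a corner. ∎

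Thus nonlinearity is compatible with unconditional uniqueness only if it never reaches the observations. The ergodic theorem gives the following consequence.

**Corollary 2.4.** *Assume Hypotheses 1 and 2, and suppose that some $h\circ f^m$ is not affine. Then almost surely the window lengths $n$ for which a corner exists have positive lower density.*

## 3. Long assimilation windows

Corners form a null set [3, Corollary 3.6], so one might hope never to be affected by them. We now turn to a phenomenon that is present for every initial condition.

**Hypothesis 3.** *We have $f(x)=Fx+\tilde f(x)$ and $h(x)=Hx+\tilde h(x)$ for matrices $F$ and $H$, where $\tilde f$ and $\tilde h$ are globally Lipschitz and $o(|x|)$ as $|x|\to\infty$.*

No smallness is required of $\tilde f$ or $\tilde h$.

**Hypothesis 4 (nonresonance).** *The matrix $F$ is invertible, and there are no $s\in\mathbb C$ and $w\in\mathbb C^d\setminus\{0\}$ with*

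$$Hw=0,\qquad (F^T-sI)B(I-sF)w=0.$$

This condition is preserved by the change of coordinates that normalizes $B$ and $G$. It excludes eigenvectors of $F$ in $\ker H$, so $(F,H)$ is observable. Hypotheses 3 and 4 imply Hypothesis 1: apply Brouwer's theorem to $x\mapsto F^{-1}(z-\tilde f(x))$ on a large ball.

**Hypothesis 5.** *There are $\alpha\in E$, $\beta\in\mathbb R^p$ and a linear surjection $P:E\to\mathbb R^q$, $q\ge1$, such that*

$$\alpha^T\tilde f+\beta^T\tilde h=\chi\circ P\tag{5}$$

*for a function $\chi$ with the following property. For some $\ell\in\mathbb R^q$ and some bounded open set $O\subset\mathbb R^q$, the function $\psi(w)=\chi(w)+\ell^Tw$ satisfies $\inf_O\psi<\min_{\partial O}\psi$.*

To avoid counting degenerate or insignificant minima, we count regions that are separated by barriers.

**Definition 3.1.** *A* well of depth $\Delta>0$ *is an open set $\Omega\subset E^n$ with nonempty boundary such that $\inf_{\partial\Omega}A\ge\inf_\Omega A+\Delta$.*

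Every well contains a local minimizer of $A$, and a path from that minimizer can leave the well only by raising the cost by at least $\Delta$.

**Theorem 3.2.** *Assume Hypotheses 2, 3 and 4, and suppose that $f$ or $h$ is not affine. Then almost surely a corner exists for all sufficiently large $n$.*

**Theorem 3.3.** *Assume Hypotheses 2 to 5. For every $\Delta>0$ there is a constant $c>0$ with the following property. Almost surely, for every $\xi\in E$ and all $n$ beyond a threshold depending on $\xi$ and the data, $A$ has at least $e^{cn}$ pairwise disjoint wells of depth $\Delta$.*

Before proving these theorems we check that Hypotheses 4 and 5 are mild.

**Proposition 3.4.** (a) *Let $F$ be invertible and $(F,H)$ observable. Then Hypothesis 4 holds for all $B$ outside a proper algebraic subset of the symmetric matrices. It holds for all $B$ if $H$ is injective.*

(b) *Assume Hypothesis 3. Then Hypothesis 5 holds if (5) is satisfied with a nonconstant $\chi$ and one of the following is true:*

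(i) *$q=1$;*

(ii) *$\chi$ has a finite limit at infinity;*

(iii) *$\chi$ is $C^2$ and its Hessian is definite at some point;*

(iv) *$q=2$ and $\chi$ is $C^2$.*

*Proof.* (a) The second statement is clear. For the first we work over $\mathbb C$. By observability, $I-sF$ is injective on $\ker H$. A resonance therefore requires that $s$ is an eigenvalue of $F$, and that $B$ maps a nonzero vector of $X_s=(I-sF)\ker H$ into $Y_s=\ker(F^T-sI)$.

Observability also gives $\dim Y_s=\dim\ker(F-sI)\le d-\dim X_s$. So the annihilator of $Y_s$ under the pairing $x^Ty$ contains a subspace $X_s'$ with $\dim X'_s=\dim X_s$. At a resonance, the pairing $x^TBx'$ between $X_s$ and $X'_s$ has determinant zero.

This determinant is a nonzero polynomial in the symmetric matrix $B$. Indeed, choose a basis $(a_i)$ of $X_s\cap X'_s$, and complete it by $(b_j)$ to a basis of $X_s$ and by $(b'_j)$ to a basis of $X_s'$. These vectors are together linearly independent. Hence there is a symmetric form that pairs $a_i$ with $a_i$ and $b_j$ with $b_j'$, all other pairings being zero. Since there are finitely many eigenvalues, (a) follows.

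(b) We may replace $\chi$ by $-\chi$, and we note that $\chi(w)=o(|w|)$. In case (i), $\chi$ is not affine, so one of $\pm\chi$ lies strictly below one of its chords somewhere. In case (ii) take $\ell=0$ and a large ball. In case (iii) take a small ball and let $-\ell$ be the gradient at its center.

In case (iv) we may assume $\det D^2\chi\le0$ everywhere, since otherwise (iii) applies. Bernstein's theorem [2, 10] states that a $C^2$ function on $\mathbb R^2$ whose Hessian determinant is nonpositive and not identically zero cannot be $o(|w|)$. Thus $\det D^2\chi\equiv0$. By the Hartman–Nirenberg theorem [9], the graph of such a function is a cylinder, so some directional derivative of $\chi$ is constant. Sublinearity forces this constant to vanish, and we are in case (i). ∎

Combining this with Theorems 2.3 and 3.3, we obtain a dichotomy.

**Corollary 3.5.** *Assume Hypotheses 2, 3 and 4. Suppose that $\tilde f$ and $\tilde h$ vanish at infinity, or that $d\le2$ and $f,h$ are $C^2$. If $f$ and $h$ are affine, there is exactly one extremal for all $n$, $\xi$ and $\mathbf y$. Otherwise the conclusion of Theorem 3.3 holds.*

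The proofs of Theorems 3.2 and 3.3 have three ingredients. First, constrained minimizers are bounded in terms of nearby data. Second, a suitable finite string of observations makes the cost, as a function of one state, imitate a large multiple of any prescribed combination of $\tilde f$, $\tilde h$ and a linear function. Third, typical data contain that string with positive frequency. Labeling minimizers by symbol sequences, as we do at the end, is an idea familiar from the Frenkel–Kontorova model [1].

For the rest of this section Hypotheses 3 and 4 are in force. The letter $C$ denotes constants that do not depend on $n$, $\xi$, $\mathbf y$ or the parameters $t$, $L$, $\kappa$ below.

Observability implies that, for any interval $J$ of at least $d$ integers and any vectors $\delta_i\in E$,

$$\sum_{i\in J}|\delta_i|^2\le C\sum_{i\in J}|H\delta_i|^2+C\sum_{i-1,\,i\in J}|\delta_i-F\delta_{i-1}|^2.\tag{6}$$

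For intervals of length $d$, the right-hand side is a positive definite form. The general case follows by summing over subintervals. Sublinearity means that for each $\kappa>0$ there is a $C_\kappa$ with

$$|\tilde f(x)|+|\tilde h(x)|\le\kappa|x|+C_\kappa.\tag{7}$$

Apply (6) to $\mathbf x$ on an interval of length $d$, and absorb the nonlinear terms by (7) with a small $\kappa$. For $n\ge d$ this gives

$$|x_j|^2\le C\sum_{|i-j|<d}\big(1+|y_i|^2+e_i\big),\qquad 1\le j\le n.\tag{8}$$

Here and in the next lemma, sums are restricted to $1\le i\le n$. The lemma uses Widman's hole-filling device [15].

**Lemma 3.6.** *For every $R>0$ there are $C$ and $\theta\in(0,1)$ with the following property. Let $n\ge d$, and let $Z_1,\dots,Z_n\subset E$ be closed sets, each containing a point of norm at most $R$. If $\mathbf x$ minimizes $A$ over $Z_1\times\dots\times Z_n$, then*

$$|x_j|^2\le C\Big(1+\theta^j|\xi|^2+\sum_i\theta^{|i-j|}|y_i|^2\Big),\qquad 1\le j\le n.$$

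*Proof.* Put $w_1=1+|y_1|^2+|\xi|^2$ and $w_i=1+|y_i|^2$ for $i>1$. Fix $j$, and let $S(l)$ and $Y(l)$ be the sums of $e_i$ and of $w_i$ over $|i-j|\le l$.

Given $l\ge d$, replace each $x_i$ with $|i-j|\le l$ by a point of $Z_i$ of norm at most $R$. This affects only the terms of $S(l)$ and the term $e_{j+l+1}$. Since $f$ and $h$ grow at most linearly, minimality yields

$$S(l)\le C\big(Y(l+1)+|x_{j-l-1}|^2+|x_{j+l+1}|^2\big),$$

where states with index outside $[1,n]$ are omitted. By (8),

$$S(l-d)\le S(l)\le C\big(Y(l+d)+S(l+d)-S(l-d)\big).$$

With $\theta_0=C/(1+C)$, this gives $S(l)\le\theta_0\big(S(l+2d)+Y(l+2d)\big)$ for all $l\ge0$. As $S$ is bounded, iteration leads to

$$S(d)\le\sum_{\nu\ge1}\theta_0^\nu\, Y\big((2\nu+1)d\big)\le C\sum_i\theta^{|i-j|}w_i,\qquad \theta=\theta_0^{1/(2d)}.$$

Another application of (8) finishes the proof. ∎

Next we construct the string of observations. This is where nonresonance enters. Put $m=2d+1$.

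**Lemma 3.7.** *Given $\alpha,\gamma\in E$ and $\beta\in\mathbb R^p$, there are sequences $z_k\in E$ and $\rho_k\in\mathbb R^p$ with the following properties, where $v_k=z_k-Fz_{k-1}$. They depend linearly on $(\alpha,\beta,\gamma)$, and $z_k,v_k,\rho_k$ vanish for $|k|\ge m$. Further, $z_0=0$, $v_1=-\alpha$, $\rho_0=\beta$, and*

$$v_k-F^Tv_{k+1}+H^T\rho_k=\begin{cases}\gamma,&k=0,\\0,&k\ne0.\end{cases}\tag{9}$$

*Proof.* Set $z_0=0$, $z_1=-\alpha$, $\rho_0=\beta$ and $z_{-1}=F^{-1}(F^T\alpha+H^T\beta-\gamma)$. Then (9) holds for $k=0$. For $k\ne0$, equation (9) reads

$$F^Tz_{k+1}=(I+F^TF)z_k-Fz_{k-1}+H^T\rho_k.$$

We regard this as a linear control system with state $(z_{k-1},z_k)$ and input $\rho_k$. By the Hautus test [14, Chap. 3], it is controllable if no left eigenvector of its state matrix annihilates the input matrix.

Write such an eigenvector, with eigenvalue $s$, as the functional $a^Tz_{k-1}+w^TF^Tz_k$. Then

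$$Hw=0,\qquad -F^Tw=sa,\qquad a+(I+F^TF)w=sFw.$$

Eliminating $a$ gives $(F^T-sI)(I-sF)w=0$. Hypothesis 4 forces $w=0$, and then $a=0$. So the system is controllable.

We can therefore steer the zero state to $(z_{-1},z_0)$ with inputs $\rho_{-2d},\dots,\rho_{-1}$, and steer $(z_0,z_1)$ to the zero state with inputs $\rho_1,\dots,\rho_{2d}$. Choosing the inputs of least norm makes the dependence linear. ∎

With these sequences we define

$$\eta_k=Hz_k-\rho_k,\qquad \varphi(x)=\alpha^T\tilde f(x)+\beta^T\tilde h(x)+\gamma^Tx.$$

We say that the data *show the pattern* at time $\tau$, with amplitude $t$ and width $L$, if

$$\sum_{|k|\le L}|y_{\tau+k}-t\eta_k|^2<1.$$

We write $\mathbf x^\zeta$ for the trajectory obtained from $\mathbf x$ by adding $\zeta$ to $x_\tau$.

**Lemma 3.8.** *Fix $\alpha,\beta,\gamma$, a linear surjection $P$ such that $\varphi(x)$ depends only on $Px$, and numbers $M,\omega>0$. Then the following holds for all sufficiently large $t$ and all $L$ with $m\le L\le t$.*

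*Let the data show the pattern at a time $\tau$ with $L+2\le\tau\le n-L-1$. Let $\mathbf x$ satisfy $|x_{\tau\pm(L+1)}|\le M$ and $|Px_\tau|\le M$. Suppose that $A(\mathbf x)$ cannot be lowered by changing $x_{\tau-L},\dots,x_{\tau+L}$ while keeping $Px_\tau$ fixed. Then for all $|\zeta|\le M$,*

$$\big|A(\mathbf x^\zeta)-A(\mathbf x)-t\big(\varphi(x_\tau+\zeta)-\varphi(x_\tau)\big)\big|\le\omega t.\tag{10}$$

*Proof.* Relabel time so that $\tau=0$, and write $x_k=tz_k+\delta_k$. Then $u_k=tv_k+a_k$ and $h(x_k)-y_k=t\rho_k+b_k$, where

$$a_k=\delta_k-F\delta_{k-1}-\tilde f(x_{k-1}),\qquad b_k=H\delta_k+\tilde h(x_k)-(y_k-t\eta_k).$$

Expand the squares in (1) and sum by parts. By (9), the cross terms that are linear in the $\delta_k$ add up to $t\gamma^T\delta_0=t\gamma^Tx_0$. We obtain the identity

$$A(\mathbf x)=K+t\varphi(x_0)+t\sum_{0<|k|\le m}\varphi_k(x_k)+Q(\mathbf x).\tag{11}$$

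Here $K$ does not depend on $x_{-L},\dots,x_L$, and

$$\varphi_k=\rho_k^T\tilde h-v_{k+1}^T\tilde f,\qquad Q(\mathbf x)=\tfrac12\sum_{k=-L}^{L+1}|a_k|^2+\tfrac12\sum_{k=-L}^L|b_k|^2.$$

We show that $Q(\mathbf x)$ is small compared with $t^2$. Let $\mathbf x'$ agree with $\mathbf x$ for $|k|>L$. Put $x'_k=tz_k$ for $0<|k|\le L$, and choose $x'_0$ with $Px_0'=Px_0$ and $|x_0'|\le C$. Then $\varphi(x_0')=\varphi(x_0)$, so minimality and (11) give

$$Q(\mathbf x)\le Q(\mathbf x')+t\sum_{0<|k|\le m}\big(|\varphi_k(x_k)|+|\varphi_k(x'_k)|\big).\tag{12}$$

Let $\|\delta\|^2=\sum_{|k|\le L}|\delta_k|^2$ and $0<\kappa<1$. Using (7), and also (6) for the last line, we have

$$\begin{aligned}
Q(\mathbf x')&\le C\kappa^2t^2+C_\kappa L,\\
t\sum_{0<|k|\le m}\big(|\varphi_k(x_k)|+|\varphi_k(x'_k)|\big)&\le C\kappa\big(t^2+\|\delta\|^2\big)+C_\kappa t,\\
\|\delta\|^2&\le CQ(\mathbf x)+C\kappa^2\big(t^2+\|\delta\|^2\big)+C_\kappa L.
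\end{aligned}$$

For small $\kappa$, the term $\|\delta\|^2$ on the right of the last line can be absorbed. Inserting the three estimates into (12), absorbing $C\kappa Q(\mathbf x)$ and using $L\le t$, we find

$$Q(\mathbf x)\le C\kappa t^2+C_\kappa t.$$

Passing from $\mathbf x$ to $\mathbf x^\zeta$ changes only $a_0$, $a_1$ and $b_0$. Each changes by at most $C$, since $f$ and $h$ are Lipschitz. By (11), the left-hand side of (10) equals

$$|Q(\mathbf x^\zeta)-Q(\mathbf x)|\le C\big(1+Q(\mathbf x)^{1/2}\big).\tag{13}$$

This is at most $\omega t$ if we first choose $\kappa$ small and then $t$ large. ∎

It remains to find many times at which Lemma 3.8 applies. Assume Hypothesis 2, fix $\alpha,\beta,\gamma$ and $R$, and take $\theta$ from Lemma 3.6. For $t>1$ let

$$L=m+\Big\lceil\frac{2\log t}{\log(1/\theta)}\Big\rceil.$$

Then $t^2\theta^{L-m}\le1$, and $L\le t$ for large $t$. We call a time $\tau$ *good* if the data show the pattern at $\tau$ and

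$$\sum_{|i-\tau|>L}\theta^{|i-\tau|-L-1}|y_i|^2\le\frac{4\,\mathbb E|y_0|^2}{1-\theta}.\tag{14}$$

**Lemma 3.9.** *The probability $\pi_t$ that a given time is good is positive. Further, there is a constant $M_0$, independent of $t$, with the following property. If $\tau$ is good and*

$$L+2\le\tau\le n-L-1,\qquad\theta^{\tau-L-1}|\xi|^2\le1,\tag{15}$$

*then every constrained minimizer as in Lemma 3.6 satisfies $|x_{\tau\pm(L+1)}|\le M_0$.*

*Proof.* By Markov's inequality, (14) has probability at least $1/2$. This event is determined by the signal and by the $r_i$ with $|i-\tau|>L$. Conditionally on these, the pattern has positive probability. Hence $\pi_t>0$.

Now apply Lemma 3.6 with $j=\tau\pm(L+1)$. The terms with $|i-\tau|>L$ are controlled by (14), because $|i-j|\ge|i-\tau|-L-1$. The remaining terms add up to at most $2+2t^2\theta^{L-m}\sum_k|\eta_k|^2\le C$. ∎

Since $M_0$ does not depend on $t$, we may choose $M\ge M_0$ first and then choose $t$ according to Lemma 3.8.

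*Proof of Theorem 3.2.* Take $\gamma=0$ and $P=I$. Choose $\alpha,\beta,a,\zeta$ such that

$$\varphi(a+\zeta)+\varphi(a-\zeta)-2\varphi(a)=-4\omega<0.$$

Let $R=|a|+|\zeta|$ and $M=\max(M_0,R)$, and take $t$ large. By the ergodic theorem, there is almost surely a good time $\tau\ge L+2$. Let $n\ge\tau+L+1$ and $\xi=0$, and let $\mathbf x$ minimize $A$ subject to $x_\tau=a$. Lemmas 3.8 and 3.9 give

$$A(\mathbf x^\zeta)+A(\mathbf x^{-\zeta})-2A(\mathbf x)\le-2\omega t<0.$$

On the other hand, for every $\zeta'\in E$,

$$A(\mathbf x^{\zeta'})\ge\sum_{i<\tau}e_i+\tfrac12|a+\zeta'-f(x_{\tau-1})|^2+W_\tau(a+\zeta'),$$

with equality for $\zeta'=0$. The right-hand side differs from $g_\tau(a+\zeta')$ by an affine function of $\zeta'$. Hence $g_\tau$ has a negative second difference, and Proposition 2.2 provides a corner. ∎

*Proof of Theorem 3.3.* The inequality in Hypothesis 5 is strict, so we may assume $\ell\ne0$. Since $\chi$ is sublinear, $\psi$ is then unbounded below. Put $O^+=O$ and $O^-=\mathbb R^q\setminus\overline O$. Both sets have nonempty boundary contained in $\partial O$. There are $\omega>0$ and points $w^\pm\in O^\pm$ with

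$$\psi(w^\pm)\le\min_{\partial O}\psi-2\omega.$$

Take $\gamma=P^T\ell$, so that $\varphi=\psi\circ P$. Choose $R$ such that every point of $\partial O\cup\{w^+,w^-\}$ has norm at most $R$ and has a preimage under $P$ of norm at most $R$. Let $M=\max(M_0,2R)$. Fix $t$ so large that Lemma 3.8 applies and $\omega t\ge\Delta$.

By the ergodic theorem, the good times almost surely have density $\pi_t$. For given $\xi$, condition (15) excludes only a bounded number of times in $[1,n]$. For large $n$ we can therefore select good times $\tau_1,\dots,\tau_N$ that satisfy (15) and are more than $L$ apart, with

$$N\ge\frac{\pi_t\,n}{2(L+1)}.$$

For $\sigma\in\{+,-\}^N$ let

$$\Omega_\sigma=\{\mathbf x\in E^n:\ Px_{\tau_i}\in O^{\sigma_i}\text{ for }i=1,\dots,N\}.$$

These $2^N$ open sets are pairwise disjoint. We show that each is a well of depth $\Delta$.

Let $\mathbf x$ minimize $A$ over $\partial\Omega_\sigma$. Then $Px_{\tau_i}\in\partial O^{\sigma_i}$ for some $i$. Consider the product set defined by this condition together with $Px_{\tau_j}\in\overline{O^{\sigma_j}}$ for $j\ne i$. It contains $\mathbf x$ and lies in $\partial\Omega_\sigma$, so $\mathbf x$ minimizes $A$ over it. Lemma 3.9 gives $|x_{\tau_i\pm(L+1)}|\le M$. No other $\tau_j$ lies within distance $L$ of $\tau_i$, so Lemma 3.8 applies with $\tau=\tau_i$.

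Choose $\zeta$ with $|\zeta|\le2R$ and $P(x_{\tau_i}+\zeta)=w^{\sigma_i}$. Then $\mathbf x^\zeta\in\overline{\Omega_\sigma}$, and (10) yields

$$\inf_{\Omega_\sigma}A\le A(\mathbf x^\zeta)\le A(\mathbf x)-2\omega t+\omega t\le\inf_{\partial\Omega_\sigma}A-\Delta.$$

The theorem follows with

$$c=\frac{\pi_t\log2}{2(L+1)}.\tag{16}$$

∎

If $h$ is linear and injective, Hypothesis 4 can be omitted from Theorem 3.3. Indeed, (6) is then trivial and $\beta$ plays no role. In Lemma 3.7 we may take $z_1=-\alpha$ and all other $z_k=0$, and solve (9) for the $\rho_k$. This covers, for instance, the directly observed map $f(x)=a\sin x$ for every $a\ne0$.

Two cases of Theorem 3.3 are left open. One is that of resonant weights $B$. The other is that of nonlinearities in dimension $d\ge3$ that violate Hypothesis 5, although Theorem 3.2 does apply to these.

## 4. Examples

We first return to the model studied in [3]. We then show that Hypothesis 1 cannot be omitted from Theorem 2.3, and finally estimate the size of the effect in Theorem 3.3.

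**The planar model without its symmetry.** The numerical example in [3] uses

$$f(x)=\big(x^{(2)}+\nu(x^{(1)}),\ bx^{(1)}\big),\qquad\nu(s)=-as\,e^{-s^2},$$

with $a=3.5$ and $b=0.3$. There the observation function is $(x^{(1)})^2$, and the corner at the origin is explained by the symmetry $x\mapsto-x$. We remove this symmetry by taking $h(x)=x^{(1)}$, and we allow arbitrary weights. As in (4),

$$W_{n-1}(x)=\tfrac12G\big(x^{(1)}-y_{n-1}\big)^2+\tfrac12S\big(x^{(2)}+\nu(x^{(1)})-y_n\big)^2$$

for some $S>0$. Wherever $\nu''(x^{(1)})\ne0$, the second derivative with respect to $x^{(1)}$ is unbounded below as a function of $x^{(2)}$. So $g_{n-1}$ is never convex. By Proposition 2.2, there is a corner for every $n\ge2$ and every sequence of observations.

Hypothesis 3 is clear, and Hypothesis 5 holds with $q=1$. A resonance requires that $s^2=b$ and that $B(-s,1)^T$ is parallel to $(s,1)^T$. Thus Hypothesis 4 holds unless

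$$(1+b)B_{12}=\pm\sqrt b\,(B_{11}+B_{22}),$$

and in particular for all diagonal $B$. For such weights and data satisfying Hypothesis 2, the number of local minima almost surely grows at least exponentially. The same is true for every $a\neq0$.

**A nonlinear model without corners.** Let $d=p=1$, $B=G=1$, $h=\tanh$ and $f=\frac14\tanh$. The derivative of $f$ is nonsingular, as required in [3], but $f$ is not surjective. In the variables $w_k=\tanh x_k\in(-1,1)$,

$$A=\tfrac12\sum_{k=1}^n\big(\operatorname{artanh}w_k-\tfrac14w_{k-1}\big)^2+\tfrac12\sum_{k=1}^n(w_k-y_k)^2.$$

With $\mu_k=(1-w_k^2)^{-1}$ and $\delta_0=0$, the Hessian form is

$$\sum_{k=1}^n\Big[\big(\mu_k\delta_k-\tfrac14\delta_{k-1}\big)^2+2w_k\mu_k^2\big(\operatorname{artanh}w_k-\tfrac14w_{k-1}\big)\delta_k^2+\delta_k^2\Big].$$

The first term is at least $\frac12\mu_k^2\delta_k^2-\frac1{16}\delta_{k-1}^2$, and the second is at least $-\frac12\mu_k^2\delta_k^2$. So the form is at least $\frac{15}{16}\sum_k\delta_k^2$. There is therefore exactly one extremal for all $n$, $\xi$ and $\mathbf y$, although neither $f$ nor $h$ is affine.

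**Weak nonlinearity.** The wells of Theorem 3.3 are created by rare, large observation errors. The constant $c$ may therefore be very small, and we make no claim for bounded noise. The next result shows that this smallness is not an artifact of the proof.

**Proposition 4.1.** *Let $f(x)=Fx+\varepsilon\tilde f(x)$ and $h(x)=Hx+\varepsilon\tilde h(x)$, where $\tilde f$ and $\tilde h$ are $C^2$ and bounded together with their first and second derivatives. Assume Hypotheses 2, 4 and 5, with a bounded signal and Gaussian errors whose laws do not depend on $\varepsilon$. Fix $\xi$ and $\Delta$. Then there are $c_1,C_1>0$ such that for all small $\varepsilon>0$:*

(a) *for each $n\le\exp(c_1/\varepsilon^2)$, there is exactly one extremal with probability at least $1-\exp(-c_1/\varepsilon^2)$;*

(b) *Theorem 3.3 holds with $c\ge\exp(-C_1/\varepsilon^2)$.*

*Proof.* (a) Let $\mathcal H$ be the Hessian of $A$ for $\varepsilon=0$. It is block tridiagonal and positive definite. By (6), its spectrum lies in a compact subset of $(0,\infty)$ that does not depend on $n$. For a small fixed $\mu>0$, the series $\mathcal H^{-1}=\mu\sum_{j\ge0}(I-\mu\mathcal H)^j$ shows that the blocks of $\mathcal H^{-1}$ decay exponentially away from the diagonal (compare [6]). So $\mathcal H^{-1}$ is bounded in the norm $\|\mathbf x\|_\infty=\max_k|x_k|$, uniformly in $n$.

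Put $Y=1+|\xi|+\max_k|y_k|$. By (2), every extremal satisfies $\|\mathbf x\|_\infty\le CY+C\varepsilon\|\mathbf x\|_\infty$. For small $\varepsilon$, all extremals therefore lie in the convex set $\{\|\mathbf x\|_\infty\le2CY\}$. On this set the Hessian of $A$ differs from $\mathcal H$ by $O(\varepsilon Y)$ in operator norm. The extremal is thus unique if $Y\le c_2/\varepsilon$, for a suitable $c_2>0$. This fails with probability at most $Cn\exp(-c_3/\varepsilon^2)$ for some $c_3>0$, which proves (a).

(b) We repeat the proof of Theorem 3.3, applying Lemma 3.7 to $(\alpha,\beta,\varepsilon\gamma)$ and taking $t=T/\varepsilon$. The sequences in that lemma are bounded uniformly in $\varepsilon\le1$, and so the constants in Lemmas 3.6 and 3.9 are uniform too.

In (11), the term $t\varphi(x_0)$ becomes $T\psi(Px_0)$, and each $t\varphi_k$ is bounded by $CT$. Also $Q(\mathbf x')\le C(1+\varepsilon^2L)$. So (12) gives $Q(\mathbf x)\le C(1+T+\varepsilon^2L)$. Since $L=O(\log t)$, we have $\varepsilon^2L\le1$ for fixed $T$ and small $\varepsilon$. The error (13) is then at most $C(1+\sqrt T)$, which is below $\omega T$ for a large $T\geq\Delta/\omega$ independent of $\varepsilon$.

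Finally, the pattern is a unit ball in dimension $p(2L+1)$. On it the conditional density of the data, given the signal, is at least $\exp(-C(t^2+L))$. Hence $\pi_t\ge\exp(-C(t^2+L\log L))$, and (b) follows from (16). ∎

## 5. Discussion of the problem with background error

Suppose now that $x_0$ is also an unknown, and that $\frac12(x_0-\xi)^TB_0(x_0-\xi)$ is added to (1), with $B_0$ positive definite. This is Problem 2 of [3] with quadratic costs. We indicate how Theorems 2.3, 3.2 and 3.3 carry over.

Assume Hypothesis 1, and suppose that for given data the minimizer is unique for every $\xi$. Apply Lemma 2.1 to $W=V$, in the inner product defined by $B_0$. It shows that $\frac12x^TB_0x+V(x)$ is convex, and that every point of $E$ is the initial state of a minimizer. In particular, Problem 1 has no corner for these data. A corner of Problem 1 therefore forces nonuniqueness for some background state, so Corollary 2.4 and Theorem 3.2 remain valid.

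If uniqueness holds for all data, then $h\circ f^j$ is affine for $j<n$ by Theorem 2.3. By (3), $V$ then has the form (4) with $\Theta=(h\circ f,\dots,h\circ f^n)$ and $\eta=\mathbf y$. Convexity of $\frac12x^TB_0x+V(x)$ for all $\mathbf y$ makes $h\circ f^n$ affine as well. Conversely, if all these maps are affine, the cost is a strictly convex quadratic function of $(x_0,\mathbf u)$. So the equivalence in Theorem 2.3 holds with condition (c) extended to include $h\circ f^n$.

For Theorem 3.3, only the comparison trajectory in Lemma 3.6 has to be changed. When the modified interval contains time $1$, we also replace $x_0$ by $\xi$, which cannot increase the background term. The rest of the proof is the same.
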